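# Nonlinear pooling in invariant random features and kernel models: phase transitions in the gain from invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Misiakiewicz and Montanari showed that averaging features over a group of degeneracy $\alpha\le1$ saves a factor $d^\alpha$ in sample size and in width. We ask how far this extends to nonlinear pooling rules, which are also exactly invariant. The covariates are uniform on the sphere. The group has order $m\asymp d^\alpha$ and permutes the coordinates freely, as cyclic shifts do. The targets are centered invariant polynomials of bounded degree, with a vanishing fraction of directions excluded.

For pooling rules that satisfy a self-averaging assumption, we find the limiting test error of kernel ridge regression and the limiting approximation error of random features. We verify the assumption for softmax pooling at inverse temperature $\sqrt{\theta\log m}$, $0<\theta<2$. The gain is $d^{\alpha\gamma(\theta)+o(1)}$, with $\gamma=1-\theta$ for $\theta\le2/3$ and $\gamma=(2-\theta)^2/(8\theta)$ for $2/3\le\theta<2$. For $\theta\ge2$ we prove that no polynomial gain remains. Power pooling has a similar diagram. Finally, for $1/2<\theta<2$, capping the softmax features on an event of vanishing probability improves the gain polynomially.

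## 1 Introduction

Suppose that we observe noisy values of a function $f_\star$ of a signal $x\in\mathbb R^d$, and that $f_\star$ is unchanged by a group $\mathcal G$ of $m$ shifts. A two-layer convolutional network computes, for each filter, one response $z_g$ per shift. It then pools the $m$ responses into one number. Any symmetric pooling rule makes the network invariant.

Mei, Misiakiewicz and Montanari [1] analyzed the rule $m^{-1}\sum_g\sigma(z_g)$. When $m\asymp d^\alpha$, it lowers the number of samples, or of random filters, needed for a degree-$k$ target from $d^k$ to $d^{k-\alpha}$. Their proof uses the linearity of averaging: the kernel is the group average of an inner-product kernel, so spherical harmonics diagonalize it.

This structure is lost for two other standard rules, *softmax* (log-sum-exp) and *power* pooling:
$$\Phi(z)=\frac1\beta\log\Big(\frac1m\sum_g e^{\beta z_g}\Big),\qquad \Phi(z)=\Big(\frac1m\sum_g (z_g)_+^p\Big)^{1/p}.\tag{1}$$
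We determine how much of the factor $d^\alpha$ they keep. The results below concern the groups and the generic targets defined in Section 2.

**Learning curves.** Under a self-averaging assumption, the gain at degree $k$ is an explicit ratio $\Gamma_k$ of one-dimensional integrals. Ridgeless kernel regression has relative error $(1+n\Gamma_k/d^k)^{-2}$ on that degree (Theorem 1).

**Two phase transitions.** For $\beta^2=\theta\log m$ or $p=\theta\log m$, the exponent of the gain is linear in $\theta$ at first and then strictly convex. No polynomial gain remains for $\theta\ge2$ (Theorem 2). Every exponent in $(0,\alpha)$ occurs for the same group. Thus degeneracy and exact invariance do not determine the gain.

**The cost of rare events.** For $1/2<\theta<2$, part of the loss under softmax pooling comes from rare filter–input pairs. Capping the pooled value recovers a power of $d$ (Theorem 3).

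| Model | Samples or filters for degree $k$, up to $d^{o(1)}$ |
|---|---|
| No pooling [3] | $d^k$ |
| Average pooling [1] | $d^{k-\alpha}$ |
| Softmax, $0<\theta\le2/3$ | $d^{k-\alpha(1-\theta)}$ |
| Softmax, $2/3\le\theta<2$ | $d^{k-\alpha(2-\theta)^2/(8\theta)}$ |
| Softmax, $\theta\ge2$ | at least $d^k$ |

We treat infinite width with finitely many samples, and finite width with infinitely many samples. We do not treat the case where both are finite.

### 1.1 Related literature

**Invariant kernels.** The gain from group averaging is quantified in [1, 5, 6], and the gain from local linear pooling in [4, 7]. The shrinkage formula with a self-induced ridge comes from [2, 3]; see [8] for non-asymptotic versions. These general results need hypotheses on the eigenfunctions of the kernel, which are not explicit under nonlinear pooling. Our proof does not use the eigenfunctions of the pooled kernel.

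**Nonlinear pooling.** Rules between the average and the maximum are discussed in [9]. The difficulty of analyzing kernels with nonlinear pooling is noted in [10], and [11] gives norm-based generalization upper bounds. We know of no earlier matching upper and lower bounds for the kernels of the rules (1).

**The random energy model.** For independent Gaussian responses, softmax pooling is the free energy of Derrida's model [12], whose typical fluctuations were found in [13]. The variance of the $\ell_p$ norm of a Gaussian vector, including its transition points, was determined in [14]. Our one-dimensional exponents belong to this literature. Our contribution is to show that they govern learning, where the responses are dependent. The use of hypercontractivity to show that small influences force small low-degree weight follows [15, 16].

## 2 Setting and models

Let $\mathcal S=\mathbb S^{d-1}(\sqrt d)$ carry the uniform measure. Let $\mathcal G$ be a group of coordinate permutations in which only the identity $e$ fixes any coordinate. We assume $m=|\mathcal G|\asymp d^\alpha$ with $\alpha\in(0,1]$.

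**Examples.** Cyclic shifts of one- or two-dimensional images have $\alpha=1$. Horizontal shifts of a square image have $\alpha=1/2$.

Let $V_k$ be the space of spherical harmonics of degree $k$, with projection $\mathsf P_k$ and invariant subspace $V_k(\mathcal G)$. Counting orbits of monomials gives $\dim V_k(\mathcal G)\asymp d^k/m$ for $k\ge1$. So $\mathcal G$ has degeneracy $\alpha$ in the sense of [1].

A *pooling rule* is a symmetric function $\Phi:\mathbb R^{\mathcal G}\to\mathbb R$ with $\Phi(0)=0$ that is 1-Lipschitz for $\|\cdot\|_\infty$. For $x,w\in\mathcal S$, put
$$u_g=gx/\sqrt d,\qquad Z_g=\langle w,u_g\rangle,\qquad \varphi(x,w)=\Phi\big((Z_g)_g\big),\qquad \pi_g=\partial_g\Phi\big((Z_h)_h\big).$$
The map $(x,w)\mapsto(Z_g)_g$ is analytic, and it is a submersion at $(\sqrt d\,e_1,\mathbf 1)$. Hence $(Z_g)_g$ has a density, and the weights $\pi_g$ exist almost surely. We write $Z$ for a variable with the law of one $Z_g$.

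**Kernel machines.** The random features (RF) kernel and the first-layer neural tangent (NT) kernel are
$$H_{\rm RF}(x,x')=\mathbb E_w[\varphi(x,w)\varphi(x',w)],\qquad H_{\rm NT}(x,x')=\mathbb E_w\langle\nabla_w\varphi(x,w),\nabla_w\varphi(x',w)\rangle,$$
where $\nabla_w\varphi=\sum_g\pi_gu_g$. The data are i.i.d. pairs with $x_i$ uniform on $\mathcal S$ and $y_i=f_\star(x_i)+\varepsilon_i$. The noise is centered and independent of the covariates, with bounded variance. Kernel ridge regression (KRR) returns $\hat f_\lambda=H(\cdot,X)(\mathbf H+\lambda I)^{-1}y$, where $\mathbf H=(H(x_i,x_j))_{i,j\le n}$.

**Random features.** For i.i.d. uniform $w_1,\dots,w_N\in\mathcal S$, let
$$R_N(f_\star)=\min_{a\in\mathbb R^N}\Big\|f_\star-\sum_ja_j\varphi(\cdot,w_j)\Big\|_{L^2}^2 .$$

**Targets.** Fix $\ell$. We take $f_\star=\sum_{k=1}^\ell f_k$ with $f_k\in V_k(\mathcal G)$ and $\|f_\star\|_{L^2}\le1$.

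**Definition 1.** A statement holds for *generic targets* if there are $c>0$ and deterministic subspaces $W_k\subset V_k(\mathcal G)$, of codimension at most $d^{-c}\dim V_k(\mathcal G)$, such that it holds whenever $\operatorname{dist}(f_k,W_k)\to0$ for all $k\le\ell$.

Components $f_k$ with uniformly random directions satisfy this condition in probability. We call a quantity *negligible*, and write $\mathrm{negl}$, if it is $O(d^{-A})$ for every $A$.

## 3 Test error of pooled models

Our assumption says that the weight of a position is nearly determined by its own response. It also keeps the rule polynomially far from the regime of [1], where the variance is of order $1/m$.

**Assumption 1 (Self-averaging).** There are $c>0$ and Lipschitz functions $\eta=\eta_d:\mathbb R\to\mathbb R$, with $|\eta'|\le d$, for which the quantities
$$\delta_g=\pi_g-\eta'(Z_g),\quad s_{\rm RF}=m\operatorname{Var}\eta(Z),\quad s_{\rm NT}=m\,\mathbb E\eta'(Z)^2,\quad b_k=m\,\mathbb E[\eta'(Z)\mathrm{He}_{k-1}(Z)]$$
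satisfy the following. Here $\mathrm{He}_j$ is the monic Hermite polynomial.

* (a) For all $x$ outside a set of negligible probability, $m\,\mathbb E_w|\delta_e|\le d^{-c}$ and $m\,\mathbb E_w\delta_e^2\le d^{-c}s_{\rm RF}$.
* (b) $s_{\rm RF}\ge d^c/m$, and $|b_k|\ge d^{-o(1)}$ for $1\le k\le\ell$.

Define the *gains*
$$\Gamma_k^{\rm RF}=b_k^2/s_{\rm RF},\qquad \Gamma_k^{\rm NT}=k\,b_k^2/s_{\rm NT}.$$

**Theorem 1 (Learning curves).** Let Assumption 1 hold, and let $n,N\to\infty$ at most polynomially in $d$. The following hold for generic targets.

(a) Take either kernel, with the corresponding $s$ and $\Gamma_k$, and any sequence $\lambda\ge0$. Put $n_k=(1+\lambda/s)\,d^k/\Gamma_k$. Then $\|\hat f_\lambda-\sum_k\frac n{n+n_k}f_k\|_{L^2}=o_{\mathbb P}(1)$. In particular,
$$\|f_\star-\hat f_\lambda\|_{L^2}^2=\sum_{k=1}^\ell\frac{\|f_k\|_{L^2}^2}{(1+n/n_k)^2}+o_{\mathbb P}(1).$$

(b) The approximation error is
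$$R_N(f_\star)=\sum_{k=1}^\ell\frac{\|f_k\|_{L^2}^2}{1+N\Gamma_k^{\rm RF}/d^k}+o_{\mathbb P}(1).$$

**Remark 3.1.** Assumption 1 gives $s_{\rm NT}\sim\mathbb E\sum_g\pi_g^2$ and $|b_k|=d^{o(1)}$. So the NT gain is, up to $d^{o(1)}$, the effective number $1/\mathbb E\sum_g\pi_g^2$ of pooled positions.

**Remark 3.2.** The kernels are exactly invariant. Output symmetrization therefore leaves $\hat f_\lambda$ unchanged, and full data augmentation only replaces $\lambda$ by $\lambda/m$. Neither restores the factor $d^\alpha$.

## 4 Softmax and power pooling

Fix $\theta>0$, and let $\beta^2=\theta\log m$ or $p=\theta\log m$ in (1). With $\theta_0=2/(1+\log2)$, define
$$\gamma_{\rm soft}(\theta)=\begin{cases}1-\theta,&\theta\le\frac23,\\[2pt] \dfrac{(2-\theta)^2}{8\theta},&\frac23\le\theta<2,\end{cases}\qquad \gamma_{\rm pow}(\theta)=\begin{cases}1-\theta\log2,&\theta\le\theta_0,\\[2pt] \dfrac\theta2e^{2/\theta-1}-1,&\theta_0\le\theta<2.\end{cases}$$

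**Theorem 2 (Phase diagram).** Take either rule in (1), with its exponent $\gamma$.

(a) If $0<\theta<2$, Assumption 1 holds for every $\ell$. Both $\Gamma_k^{\rm RF}$ and $\Gamma_k^{\rm NT}$ equal $d^{\alpha\gamma(\theta)+o(1)}$.

(b) Let $\theta\ge2$, and fix $k\ge1$ and $\epsilon>0$. Let $n,N\le d^{k-\epsilon}$ and $\lambda\ge0$. For generic targets $f_\star\in V_k(\mathcal G)$, the test error of KRR with either kernel is at least $\|f_\star\|_{L^2}^2-o_{\mathbb P}(1)$, and so is $R_N(f_\star)$.

In the middle phase, the exponent of $s$ comes from the event that one position carries a sizable share of the weight. This event is rare, which suggests removing it.

**Theorem 3 (Capped softmax).** Let $\Phi$ be softmax pooling with $1/2<\theta<2$, and let $0<\tilde\gamma<(\sqrt2-\sqrt\theta)^2$. There are constants $M_d>0$ with $\mathbb P(\varphi(x,w)>M_d)\to0$ such that $\min(\Phi,M_d)$ satisfies Assumption 1 for every $\ell$, and both of its gains are at least $d^{\alpha\tilde\gamma-o(1)}$.

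On this whole range, $(\sqrt2-\sqrt\theta)^2>\gamma_{\rm soft}(\theta)$. At $\theta=1$, for example, the two values are $3-2\sqrt2\approx0.172$ and $0.125$.

## A Technical background

Unmarked norms are Hilbert space norms. Apart from the label noise, the functions to which we apply the estimates below are bounded by fixed powers of $d$. Events of negligible probability can then be dropped from expectations.

**Hypercontractivity** [17]. A polynomial $F$ of degree at most $j$ on $\mathcal S$ satisfies $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$. Take $q=\log^2d$, and use duality with $\|a\|_{q/(q-1)}\le\|a\|_1^{1-1/q}\|a\|_\infty^{1/q}$. For fixed $j$ and polynomially bounded $a$, this gives
$$\|\mathsf P_{\le j}a\|_2\le d^{o(1)}\|a\|_1+\mathrm{negl}.\tag{2}$$

**Concentration.** On $\mathcal S$ we have the Poincaré inequality $\operatorname{Var}F\le2\,\mathbb E|\nabla F|^2$. In particular $s_{\rm RF}\le2s_{\rm NT}$. The log-Sobolev inequality implies [18]
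$$\|F-\mathbb EF\|_q\le C\sqrt q\,\|\nabla F\|_q,\qquad q\ge2.\tag{3}$$
With $q=\log^2d$, Markov's inequality gives $|F-\mathbb EF|\le C\log d\,\|\nabla F\|_q$ outside a negligible event.

**Gegenbauer polynomials** (see [3]). Let $Q_k$ be the Gegenbauer polynomials on $[-1,1]$, with $Q_k(1)=1$, and let $B_k=\dim V_k\sim d^k/k!$. The kernel $Q_k(\langle x,x'\rangle/d)$ acts as $\mathsf P_k/B_k$. The polynomials $q_k(z)=\sqrt{B_k}\,Q_k(z/\sqrt d)$ are orthonormal for the law of $Z$. Their coefficients differ from those of $\mathrm{He}_k/\sqrt{k!}$ by $O(1/d)$. For unit vectors $u,u'$,
$$\mathbb E_w\big[q_j(\langle w,u\rangle)\,q_k(\langle w,u'\rangle)\big]=\mathbf 1_{j=k}\,Q_k(\langle u,u'\rangle).\tag{4}$$
Laplace's formula reads $Q_k(r)=\mathbb E(r+i\sqrt{1-r^2}\,V)^k$, where $V$ is a coordinate of a uniform point of $\mathbb S^{d-2}(1)$. The base has modulus at most one. So for fixed $L$,
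$$\sup_{k\ge L}\ \sup_{|r|\le\rho}|Q_k(r)|\le C_L\rho^L,\qquad\rho:=\frac{\log d}{\sqrt d}.\tag{5}$$

**Densities.** The density of $Z$ is proportional to $(1-z^2/d)^{(d-3)/2}$. Two such variables with correlation matrix $\Sigma$ have density proportional to $(1-z^{\sf T}\Sigma^{-1}z/d)^{(d-4)/2}$. If $|\Sigma_{12}|\le\rho$, both densities are $1+o(1)$ times the standard Gaussian density on $\|z\|_\infty\le\log d$. The first is at most a constant times the Gaussian density everywhere.

Call $x$ *regular* if the Gram matrix $R$ of $(u_g)_g$ has off-diagonal entries at most $\rho$ in absolute value and $\|R\|_{\rm op}\le\log^2d$.

**Lemma 1.** The probability that $x$ is not regular is negligible.

*Proof.* For $g\ne e$, the function $\langle x,gx\rangle$ has mean $\operatorname{tr}g=0$ and is $2\sqrt d$-Lipschitz. Concentration on the sphere gives the entrywise bound.

The $d\times m$ matrix with columns $gx$ is $\sum_ix_iA_i$, where $A_i$ has columns $ge_i$. Since the action is free, $\sum_iA_i^{\sf T}A_i=dI$ and $\sum_iA_iA_i^{\sf T}=mI$. For standard Gaussian $x$, the matrix Gaussian series bound [19] gives $\mathbb P(\|\sum_i x_iA_i\|_{\rm op}>t)\le(d+m)e^{-t^2/2d}$. Take $t=\frac12\sqrt d\log d$ and normalize $x$. ∎

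**Lemma 2.** Let $x$ be regular, let $j$ be fixed, and let $V(w)=\sum_ga_g(w)u_g$ with polynomially bounded $a_g$. Then
$$\|V\|^2\le\log^2d\sum_g\|a_g\|_2^2,\qquad\|\mathsf P_{\le j}V\|^2\le d^{o(1)}\sum_g\|a_g\|_1^2+\mathrm{negl}.$$
If $V=\nabla F$, the second bound also holds for $\|\mathsf P_kF\|^2$, for each fixed $k\ge1$.

*Proof.* The first bound follows from $\|R\|_{\rm op}\le\log^2d$. Applying it to $\mathsf P_{\le j}a_g$ and using (2) gives the second.

For $f\in V_k$, the tangential gradient $\nabla_{\mathcal S}f$ is a polynomial field of degree at most $k+1$, and
$$\frac{k(k+d-2)}d\,\langle f,F\rangle=\mathbb E\langle\nabla_{\mathcal S}f,\nabla F\rangle.\tag{6}$$
Hence $\|\mathsf P_kF\|^2\le2\|\mathsf P_{\le k+1}V\|^2$. ∎

We use two symmetries. First, $\pi_g(x,w)=\pi_e(x,g^{-1}w)$, and likewise for $\delta_g$. Since $\sum_g|\pi_g|\le1$, we get $\mathbb E_w|\pi_g|\le1/m$. Under Assumption 1 it follows that $\mathbb E|\eta'(Z)|\le2/m$. Second, $\varphi(x,w)=\varphi(w,x)$ and $\delta_g(x,w)=\delta_{g^{-1}}(w,x)$.

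## B Proof of Theorem 1

### B.1 Decomposition of the features

Write $H(x,x')=\langle F_x,F_{x'}\rangle$, where $F_x=\varphi(x,\cdot)$ for RF and $F_x=\nabla_w\varphi(x,\cdot)$ for NT. Define $F_x^0$ in the same way from $\sum_g\eta(Z_g)$. Let $(Ta)(x)=\langle a,F_x\rangle$ and $(T_0a)(x)=\langle a,F^0_x\rangle$.

Fix a large constant $A$, and then $L\ge\ell+2$ large in terms of $A$. Let $\bar F$ be the constant $\mathbb E\varphi$ for RF, and $0$ for NT. Put
$$\psi_x=\mathsf P_{\ge L}F_x^0,\qquad\Delta_x=F_x-\bar F-\psi_x .$$
Finally, let $\xi_k=b_kd^{-k/2}$ for RF and $\xi_k=\sqrt k\,|b_k|d^{-k/2}$ for NT. Thus $n_k=(s+\lambda)/\xi_k^2$.

**Proposition 1.**

(i) Uniformly over $x$ outside a negligible set, $\|\psi_x\|^2=(1+o(1))s$ and $\|\Delta_x\|^2=o(s)$.

(ii) $\|\mathbb E\,\psi_x\otimes\psi_x\|_{\rm op}\le d^{-A}$.

(iii) For $k\le\ell$ there is a linear isometry $f\mapsto\tilde f$ from $V_k(\mathcal G)$ to polynomials of degree at most $k+1$, vector-valued for NT and with $\tilde f=f$ for RF. There is also a subspace $W_k$ of codimension at most $d^{k-c}/m$ on which, uniformly,
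$$\|T^*f-\xi_k\tilde f\|+\|T\tilde f-\xi_kf\|=o(|\xi_k|)\,\|f\|.$$

*Proof.* (i) Let $\chi=\eta$ for RF and $\chi=\eta'$ for NT. By (4) and (5), for regular $x$,
$$\|\psi_x\|^2=m\|\mathsf P_{\ge L}\chi(Z_e)\|^2\,\big(1+O(m\rho^L)\big).$$
Apply Lemma 2 to $V=\eta'(Z_e)u_e$. It shows that $m\|\mathsf P_{\ge L}\chi(Z_e)\|^2$ differs from $s$ by at most $d^{o(1)}/m=o(s)$.

Next,
$$\Delta_x=\mathsf P_{\ge L}(F_x-F_x^0)+(\mathsf P_{<L}F_x-\bar F).$$
Lemma 2 with $a_g=\delta_g$, together with Poincaré for RF, bounds the squared norm of the first term by $d^{-c+o(1)}s$. Lemma 2 with $a_g=\pi_g$ bounds that of the second by $d^{o(1)}/m$, except for its constant component in the RF case.

That component is $\mu(x)-\mathbb E\mu$, where $\mu(x)=\mathbb E_w\varphi(x,w)$. Almost everywhere,
$$|\nabla\mu|\le d^{-1/2}\sum_g\big|\mathbb E_w[\pi_gw]\big|=d^{-1/2}\sum_g\|\mathsf P_1\pi_g\|\le d^{-1/2+o(1)}$$
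by (2). So (3) gives $(\mu-\mathbb E\mu)^2\le d^{-1+o(1)}=o(s)$ outside a negligible set.

(ii) For independent $x,x'$, all $|\langle gx,hx'\rangle|/d$ are at most $\rho$ outside a negligible event. There, $|\langle\psi_x,\psi_{x'}\rangle|\le C_Lms\rho^L$ by (4) and (5). The claim follows from $\|\mathbb E\psi_x\otimes\psi_x\|_{\rm HS}^2=\mathbb E\langle\psi_x,\psi_{x'}\rangle^2$.

(iii) The features $F^0_x$ are average-pooled, so they can be diagonalized as in [1]. For RF, the Funk–Hecke formula shows that $T_0=T_0^*$ acts on $V_k(\mathcal G)$ as the scalar $m\,\mathbb E[\eta q_k]/\sqrt{B_k}$. By (6),
$$m\,\mathbb E[\eta q_k]=\frac{md}{k(k+d-2)}\,\mathbb E\big[(1-Z^2/d)\,\eta'q_k'\big]=\frac{b_k}{\sqrt{k!}}+O(d^{-1+o(1)}).$$
So the scalar is $(1+o(1))\xi_k$.

For NT, put $\zeta_j=m\,\mathbb E[\eta'q_j]$. The kernel of $T_0T_0^*$ is the group average of $r\sum_j\zeta_j^2Q_j(r)$, with $r=\langle x,x'\rangle/d$. By the three-term recurrence, its eigenvalue on $V_k(\mathcal G)$ is
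$$\frac1{B_k}\Big(\frac{k+d-3}{2k+d-4}\,\zeta_{k-1}^2+\frac{k+1}{2k+d}\,\zeta_{k+1}^2\Big)=(1+o(1))\,\xi_k^2 .$$
Let $\tilde f$ be $T_0^*f$ divided by the square root of this eigenvalue. It has degree at most $k+1$, by Funk–Hecke.

Thus (iii) holds for $T_0$ on all of $V_k(\mathcal G)$. Put $D=T-T_0$. We claim that the quadratic form $\|D\tilde f\|^2+\|D^*f\|^2$ on $V_k(\mathcal G)$ has trace at most
$$d^{-2c+o(1)}/m.\tag{7}$$
For the first term, use Bessel's inequality at each $x$ and then Lemma 2 with $a_g=\delta_g$. For RF the second term equals the first.

For NT, the trace of the second term is at most $\mathbb E_w\|\mathsf P_k^x\sum_g\delta_gu_g\|^2_{L^2(x)}$, where the projection now acts on $x$. Since $u_g$ is linear in $x$, we may replace $\delta_g$ by $\mathsf P^x_{\le k+1}\delta_g$. Dropping $\mathsf P_k^x$ and using Lemma 1 gives the bound
$$\log^2d\,\sum_g\mathbb E\big(\mathsf P^x_{\le k+1}\delta_g\big)^2+\mathrm{negl}.$$
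Exchanging $x$ and $w$ and applying (2) proves (7).

Let $W_k$ be spanned by the eigenvectors of the form with eigenvalue at most $d^{-k-c/2}=o(\xi_k^2)$. By (7), its codimension is at most $d^{k-c}/m$. ∎

### B.2 The Gram matrix

For $v\in\mathbb R^n$, let $\mathbf Fv=\sum_iv_iF_{x_i}$ and $\mathbf\Psi v=\sum_iv_i\psi_{x_i}$. Thus $\mathbf H=\mathbf F^*\mathbf F$.

Let $\mathcal E_n$ be the event that every $x_i$ satisfies (i), and that $|\langle\psi_{x_i},\psi_{x_j}\rangle|$ and $|\langle\psi_{x_i},F_{x_j}\rangle|$ are at most $d^{-A/4}$ for all $i\ne j$. By (ii) and Markov's inequality, $\mathbb P(\mathcal E_n^c)\le d^{C-A/2}$, with $C$ independent of $A$. On $\mathcal E_n$, for $A$ large,
$$\|\mathbf\Psi^*\mathbf\Psi-sI\|_{\rm op}+\|\mathbf F^*\mathbf\Psi-sI\|_{\rm op}=o(s),\qquad\mathbf H\succeq(1-o(1))\,sI.\tag{8}$$
The last inequality follows from $\|\mathbf Fv\|\ge\langle\mathbf Fv,\mathbf\Psi v\rangle/\|\mathbf\Psi v\|$.

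**Lemma 3.** Let $f_k\in W_k$ have norm at most one, and let $|\omega_0|,\dots,|\omega_\ell|\le1$. Put $r_i=\sum_k\omega_kf_k(x_i)+\omega_0\varepsilon_i$, and let $\bar r$ be $r$ minus its empirical mean. Then
$$\mathbf F\bar r=\mathbf\Psi\bar r+n\sum_k\omega_k\xi_k\tilde f_k+E,\qquad\big(\mathbb E\|E\|^2\big)^{1/2}=o\Big(\sqrt{ns}+n\sum_k|\omega_k\xi_k|\Big).$$

*Proof.* The entries of $\bar r$ sum to zero, so $\bar F$ cancels:
$$\mathbf F\bar r-\mathbf\Psi\bar r=\sum_ir_i\Delta_{x_i}-\Big(\frac1n\sum_ir_i\Big)\sum_i\Delta_{x_i}.$$
By (i), the last term has mean square $o(ns)$, and the first sum has variance $o(ns)$. The mean of the first sum is $n\sum_k\omega_k(T^*f_k-\mathbb E[f_k(x)\psi_x])$. By (ii), $\|\mathbb E[f_k(x)\psi_x]\|\le d^{-A/2}$. Now apply (iii). ∎

### B.3 Kernel ridge regression

Suppose first that $f_k\in W_k$. Put
$$s_\lambda=s+\lambda,\qquad t_k=\frac{n\xi_k^2}{n\xi_k^2+s_\lambda},\qquad f^{\rm eff}=\sum_kt_kf_k,\qquad r=y-f^{\rm eff}(X).$$
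Vector errors below are measured in root mean square on $\mathcal E_n$.

Apply Lemma 3 with $\omega_k=1-t_k$ and $\omega_0=1$. We have $n|\omega_k\xi_k|\le\sqrt{ns_\lambda}$, so $E=o(\sqrt{ns_\lambda})$. We also have $n\omega_k\xi_k^2=s_\lambda t_k$ and $r-\bar r=O(1)$. Apply $\mathbf F^*$, noting that $(\mathbf F^*a)_i=(Ta)(x_i)$. By (8) and (iii),
$$(\mathbf H+\lambda I)\bar r=s_\lambda y+\mathbf F^*E+o(s_\lambda\sqrt n).$$
Let $M=(\mathbf H+\lambda I)^{-1}$. Then $\|M\mathbf F^*\|_{\rm op}^2\le\|M\|_{\rm op}\le(1+o(1))/s_\lambda$. Hence
$$s_\lambda My=r+o(\sqrt n).\tag{9}$$

Next, $1/M_{ii}$ is the minimum of $\|\mathbf Fv\|^2+\lambda|v|^2$ over vectors with $v_i=1$. By (8), it is at least $(1-o(1))s_\lambda$. For the converse, take $v_j=-1/(n-1)$ for $j\ne i$. Then $\sum_jv_j=0$ and $\|v\|_1=2$, so $\|\mathbf Fv\|\le\|\mathbf\Psi v\|+o(\sqrt s)$. Thus $1/M_{ii}=(1+o(1))s_\lambda$, uniformly in $i$.

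Let $\hat f_{-i}$ be the estimator fitted without sample $i$. The leave-one-out identity $y_i-\hat f_{-i}(x_i)=(My)_i/M_{ii}$ and (9) give
$$\mathbb E\Big[\mathbf 1_{\mathcal E_n}\frac1n\sum_i\big(\hat f_{-i}(x_i)-f^{\rm eff}(x_i)\big)^2\Big]\to0.\tag{10}$$
The same identity shows that $y\mapsto(\hat f_{-i}(x_i))_i$ has norm at most 3 on $\mathcal E_n$. By linearity, (10) extends to targets with $\operatorname{dist}(f_k,W_k)\to0$.

By exchangeability, we may replace the average in (10) by its term $i=n$. On $\mathcal E_{n-1}$ we have $|\hat f_{-n}|\le d^C|y|$ everywhere. So, for $A$ large, replacing $\mathcal E_n$ by $\mathcal E_{n-1}$ changes the expectation by $o(1)$. Integrating over $x_n$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_{n-1}}\|\hat f_{-n}-f^{\rm eff}\|_{L^2}^2\big]\to0.$$
Replacing $n$ by $n+1$ changes $t_k$ by $O(1/n)$. This proves (a).

### B.4 Approximation error

Distance to a subspace is 1-Lipschitz, so we may assume $f_k\in W_k$. Since $\varphi$ is symmetric, $\varphi(\cdot,w_j)=F_{w_j}$. We use Section B.2 for RF with the points $w_j$, $n=N$ and $\lambda=0$.

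Apply Lemma 3 with $\omega_0=0$ and $\omega_k=\operatorname{sign}(\xi_k)\sqrt{t_k(1-t_k)}$, and put $v=\bar r/\sqrt{ns}$. Since $n\omega_k\xi_k=t_k\sqrt{ns}$,
$$f_\star-\mathbf Fv=J+o_{\mathbb P}(1),\qquad J:=\sum_k(1-t_k)f_k-\mathbf\Psi v.$$
Since $(1-t_k)\xi_k=\omega_k\sqrt{s/n}$, (8) and (iii) give
$$\mathbf F^*J=\sqrt{s/n}\,(r-\bar r)+o_{\mathbb P}(\sqrt s)=o_{\mathbb P}(\sqrt s).$$
By (8), the projection of $J$ on the range of $\mathbf F$ is $o_{\mathbb P}(1)$. Hence $R_N=\|J\|^2+o_{\mathbb P}(1)$.

The function $\mathbf\Psi v$ is orthogonal to each $f_k$. Its squared norm is
$$(1+o(1))\,|\bar r|^2/n=\sum_kt_k(1-t_k)\|f_k\|^2+o_{\mathbb P}(1),$$
because hypercontractivity bounds the fourth moment of $r_i$. Therefore $\|J\|^2=\sum_k(1-t_k)\|f_k\|^2+o_{\mathbb P}(1)$, which is (b). ∎

## C Proofs of Theorems 2 and 3

### C.1 One-dimensional estimates

Let $\sigma(z)=e^{\beta z}$ for softmax and $\sigma(z)=z_+^p$ for power pooling. Put
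$$X(z)=\frac{\sigma(z)}{m\,\mathbb E\sigma(Z)},\qquad X_g=X(Z_g),\qquad S=\sum_gX_g,\qquad S'=S-X_e .$$
For softmax, $\varphi=\text{const}+\beta^{-1}\log S$, and we take $\eta=\beta^{-1}\log(1+X)$. For power pooling, $\varphi=\nu S^{1/p}$ with $\nu=(\mathbb EZ_+^p)^{1/p}\sim\sqrt{p/e}$, and we take $\eta=\nu(1+X)^{1/p}$. In both cases,
$$0\le\eta'\le C\log d\,\min(X,1)+\mathrm{negl},\qquad 0\le X'\le C\log d\cdot X+\mathrm{negl}.\tag{11}$$
The negligible terms arise only for power pooling at $z<1$, where $\nu^{-p}$ is negligible.

Gaussian moments give $m\,\mathbb EX^q=m^{\Lambda(q)+o(1)}$ for $q\in[1,2]$, where
$$\Lambda_{\rm soft}(q)=1-q+\tfrac\theta2q(q-1),\qquad\Lambda_{\rm pow}(q)=1-q+\tfrac\theta2q\log q .$$
Let $z_q=q\beta$ and $z_q=\sqrt{qp}$, respectively. Substitution gives
$$X(z_q)=m^{\Lambda'(q)+o(1)},\qquad m\,\mathbb P(Z>z_q)=m^{\Lambda(q)-q\Lambda'(q)+o(1)}.\tag{12}$$

Assume $\theta<2$. Then $\Lambda(1)=0$ and $\Lambda'(1)=\theta/2-1<0$. So the minimizer $q_*$ of $\Lambda$ on $[1,2]$ satisfies either $\Lambda'(q_*)=0$, or $q_*=2$ and $\Lambda'(2)\le0$. Explicitly, $q_*=\min(2,\frac12+\frac1\theta)$ for softmax and $q_*=\min(2,e^{2/\theta-1})$ for power pooling. In both cases $\Lambda(q_*)=-\gamma(\theta)$.

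Since $\min(X,1)^2\le X^{q_*}$, (11) gives $s_{\rm NT}\le m^{-\gamma+o(1)}$. Since $\eta$ is nondecreasing, (12) gives
$$s_{\rm RF}\ge m\,\mathbb P(Z\le0)\,\mathbb P(Z>z_{q_*})\,\big(\eta(z_{q_*})-\eta(0)\big)^2\ge m^{\Lambda(q_*)+(2-q_*)\Lambda'(q_*)-o(1)}=m^{-\gamma-o(1)}.$$
Together with $s_{\rm RF}\le2s_{\rm NT}$, this shows
$$s_{\rm RF}=m^{-\gamma+o(1)},\qquad s_{\rm NT}=m^{-\gamma+o(1)}.\tag{13}$$

Consider the *tilted law* $mX(z)\,\mathbb P(Z\in{\rm d}z)$. Under it, all fixed moments of $Z/z_1$ tend to one, including the negative moments for power pooling. Also $X(Z)=m^{\theta/2-1+o(1)}\to0$ in probability. Hence
$$b_k\sim\beta^{k-1}\ \text{ (softmax)},\qquad b_k\sim e^{-1/2}p^{(k-1)/2}\ \text{ (power)}.\tag{14}$$

### C.2 Removing one position

Let $a_*=\max_{1\le q\le2}(-\Lambda(q)/q)$, which is positive for $\theta<2$.

**Lemma 4.** Let $\theta<2$ and $0<a<a_*$. There is $c>0$ such that the following hold uniformly over regular $x$. First, $\mathbb P_w(S'<1-m^{-a})$ is negligible. Second, for every polynomially bounded $\chi\ge0$,
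$$\mathbb E_w\big[\chi(Z_e)\mathbf 1\{S'>1+m^{-a}\}\big]\le d^{-c}\,\mathbb E\chi(Z)+\mathrm{negl}.$$

*Proof.* Take $a'\in(a,a_*)$ and $\kappa=m^{-a'}$. For some $q\in[1,2]$ and $c>0$, we have $m\,\mathbb E(X/\kappa)^q\le d^{-2c}$. With $Y=\min(X,\kappa)$, this implies
$$m\,\mathbb P(X>\kappa)\le d^{-2c},\qquad m\,\mathbb E(X-Y)\le\kappa,\qquad m\,\mathbb EY^2\le\kappa^2.\tag{15}$$
Let $S^\circ=\sum_gY_g$ and $G=(\sum_gY_g^2)^{1/2}$. By regularity and (11),
$$|\nabla_wG|\le d^{o(1)}\kappa,\qquad|\nabla_wS^\circ|\le d^{o(1)}G+\mathrm{negl}.$$
By (15), $\mathbb E_wG\le\kappa$ and $|\mathbb E_wS^\circ-1|\le\kappa$. Apply (3) with exponent $\log^2d$, first to $G$ and then to $S^\circ$. This gives $|S^\circ-1|\le d^{o(1)}\kappa$ outside a negligible event.

Since $S'\ge S^\circ-\kappa$, the first claim follows. For the second, $S'\le S^\circ$ unless $X_g>\kappa$ for some $g\ne e$. The two-dimensional density estimate gives
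$$\mathbb E_w\big[\chi(Z_e)\mathbf 1\{X_g>\kappa\}\big]\le2\,\mathbb E\chi(Z)\,\mathbb P(X>\kappa)+\mathrm{negl}.$$
Sum over $g\ne e$ and use (15). ∎

### C.3 Proof of Theorem 2(a)

We have
$$\pi_e=\eta'(Z_e)\Big(\frac{1+X_e}{S'+X_e}\Big)^{\iota},$$
with $\iota=1$ for softmax and $\iota=1-1/p$ for power pooling. When $S'\ge1/2$, the last factor differs from one by at most $\min(1,2|S'-1|)$.

Lemma 4 therefore gives $\mathbb E_w|\delta_e|^j\le d^{-c}\,\mathbb E\eta'(Z)^j+\mathrm{negl}$ for $j=1,2$ and some $c>0$. By (11) and (13), $m\,\mathbb E\eta'\le d^{o(1)}$ and $s_{\rm NT}\le d^{o(1)}s_{\rm RF}$. So Assumption 1(a) holds with a smaller $c$. Since $\gamma<1$, (13) and (14) give Assumption 1(b) and the values of the gains. ∎

### C.4 Proof of Theorem 2(b)

Let $t=\sqrt{2\log m}$. Let $\Theta=\beta^{-1}\log\sum_ge^{\beta Z_g}$ for softmax, and $\Theta=(\sum_g(Z_g)_+^p)^{1/p}$ for power pooling. Then $\varphi=\Theta-\text{const}$ or $\varphi=e^{-1/\theta}\Theta$. In both cases $\Theta\ge\max_gZ_g$, and $\Theta$ is nonincreasing in $\theta$. Jensen's inequality at $\theta=2$ gives $\mathbb E_w\Theta\le(1+o(1))t$.

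Put $\epsilon'=\min(\epsilon,1)/30$ and $\chi(z)=\mathbf 1\{z>(1+\epsilon')t\}$. For large $d$, we have $m^{-3\epsilon'}\le m\,\mathbb E\chi\le1$ and $\operatorname{Cov}_w(\varphi,\chi(Z_e))\ge\mathbb E\chi$.

Now let $\psi_x=\mathsf P_{\ge L}\sum_g\chi(Z_g)$. For regular $x$, (4) and (5) give $\|\psi_x\|^2\le2$. By Lemma 2 and (2), the degrees $1,\dots,L-1$ contribute at most $d^{o(1)}m^{-1/2}\mathbb E\chi$ to the covariance above. Hence
$$\langle\varphi(x,\cdot),\psi_x\rangle\ge\tfrac12m^{-3\epsilon'}.$$
The proof of Proposition 1(ii) applies to this $\psi_x$. As in Section B.2, with probability tending to one we get, for all $v$,
$$\operatorname{Var}_w\Big(\sum_iv_i\varphi(x_i,w)\Big)\ge C^{-1}m^{-6\epsilon'}|v|^2.$$
Thus $\mathbf H\succeq d^{-\epsilon/4}I$ for RF. By Poincaré, the same holds for NT.

The proof of (7), with $\pi_g$ in place of $\delta_g$, shows that $\|T^*f\|^2$ has trace at most $d^{o(1)}/m$ on $V_k(\mathcal G)$. So $\|T^*f\|^2\le d^{-k+\epsilon/2}\|f\|^2$ on a subspace $W_k$ of codimension at most $d^{k-\epsilon/3}/m$.

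Let $f$ be the projection of $f_\star$ on $W_k$. Since $\hat f_\lambda=T\mathbf F(\mathbf H+\lambda I)^{-1}y$,
$$\langle f,\hat f_\lambda\rangle^2\le\frac{\|T^*f\|^2\,|y|^2}{\lambda_{\min}(\mathbf H)}=O_{\mathbb P}(d^{-\epsilon/4}).$$
Therefore $\|f-\hat f_\lambda\|^2\ge\|f\|^2-o_{\mathbb P}(1)$.

For random features, the projection of $f$ on their span has squared norm at most $\sum_j(Tf)(w_j)^2/\lambda_{\min}(\mathbf H)=o_{\mathbb P}(1)$. Here $\mathbf H$ is the RF Gram matrix of the $w_j$, and $T=T^*$. Since $\|f_\star-f\|\to0$, both claims follow. ∎

### C.5 Proof of Theorem 3

For softmax, $-2\Lambda(q)/q=2+\theta-2/q-\theta q$. This is largest at $q=\sqrt{2/\theta}\in(1,2)$, so $2a_*=(\sqrt2-\sqrt\theta)^2$.

Put $a=\tilde\gamma/2$, choose $a'\in(a,a_*)$, and let $\kappa=m^{-a}$ and $\kappa'=m^{-a'}$. Let $M_d$ be the value of $\varphi$ at $S=1+\kappa$. It is positive because $\mathbb Ee^{\beta Z}\ge1$. The cap is active only if $X_e>\kappa/2$ or $S'>1+\kappa'$. Both events have vanishing probability, by Markov's inequality and Lemma 4.

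Take $Y=\min(X,\kappa)$ and $\eta=Y/\beta$. For the capped rule,
$$\delta_e=\frac{X_e}S\,\mathbf 1\{S<1+\kappa\}-X_e\mathbf 1\{X_e<\kappa\}.$$
Outside a negligible event, $S'\ge1-\kappa'$, and then $|\delta_e|\le4Y_e$. If in addition $S'\le1+\kappa'$ and $|X_e-\kappa|>\kappa'$, the two indicators agree and $|\delta_e|\le4\kappa Y_e$.

The event $|X-\kappa|\le\kappa'$ confines $Z$ to an interval of length $O(\kappa'/\kappa)$ at height $O(\sqrt{\log d})$. Its probability is therefore at most $d^{o(1)}(\kappa'/\kappa)\,\mathbb P(X>\kappa)$. Combining these facts with Lemma 4 gives, for some $c>0$,
$$\mathbb E_w|\delta_e|^j\le d^{-c}\,\mathbb EY^j+\mathrm{negl},\qquad j=1,2.$$

Since $a<a_*<1-\theta/2$, the tilted law has $X(Z)=m^{\theta/2-1+o(1)}<\kappa$ with probability tending to one. Hence $b_k\sim\beta^{k-1}$ and $m\,\mathbb EY^2\ge m^{\theta/2-1-o(1)}$. As $m\,\mathbb EY\le1$, it follows that $s_{\rm RF}\sim\beta^{-2}m\,\mathbb EY^2$, and Assumption 1 holds.

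Finally, the argument for (15) gives $m\,\mathbb EY^2\le\kappa^2=m^{-\tilde\gamma}$. This bounds both $s_{\rm RF}$ and $s_{\rm NT}$, which proves the claim on the gains. ∎
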